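# Spurious minimizers of consistent Procrustes problems on Stiefel manifolds with applications to random test problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C26, 65K05, 60B20

**Keywords:** Procrustes problem; Stiefel manifolds; Spurious local minimizers; Free probability

## Abstract

The local minimizers of $\|AXC-AQC\|_F^2$ over $m\times n$ matrices with orthonormal columns are studied, where $n<m$, $Q$ is a prescribed solution, and $A^TA$ and $CC^T$ are nonsingular. Every local minimizer is shown to differ from $Q$ by a matrix of rank at most $2\log_2\operatorname{cond}(A)$, and the matrices $A$ for which no $Q$ produces a spurious minimizer are characterized. For $C=I$, uniformly random $Q$ and a convergent spectrum of $A$ satisfying an edge condition, spurious minimizers are proved to appear, as $m\to\infty$, at an explicit critical value of $n/m$. For a $p\times m$ Gaussian matrix $A$ with $p/m\to\gamma>1$, this value is $1-(4-\gamma)_+^3/(27\gamma^2)$.

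## 1. Introduction

A common way of testing an algorithm for orthogonality constraints is to choose a solution first and build the data from it. In this paper we study the resulting problem,

$$
\begin{aligned}
&\text{minimize} && f(X)=\|AXC-B\|_F^2,\qquad B=AQC,\\
&\text{s.t.} && X\in\Omega=\{X\in\mathbb R^{m\times n}\mid X^TX=I\},
\end{aligned}\tag{1}
$$

where $n<m$, $Q\in\Omega$, $A$ has full column rank and $C$ has full row rank. The only global minimizer is $Q$. Any other local minimizer is called *spurious*.

Francisco and Viloche Bazán [1] test their nonmonotone projected gradient method on (1), with a random $Q$ and matrices $A$ taken from [2]. Their theory guarantees only stationarity, yet every run in their Table 1 ends near $Q$. Of course, $Q$ can be recovered from $B$ by linear algebra. What such a test says about a feasible method, however, depends on the following question: *when does a problem built in this way have a spurious minimizer at all?*

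For general $B$, optimality conditions were given in [3,4] and, with weights, by Chen et al. [5]. They bound the multipliers of local and global minimizers and certify some stationary points as global. A sufficient condition for hidden convexity appears in [6]. Shu [7] recently proved that the problem with general $B$ and $C=I$ is NP-hard, and asked for classes of inputs on which local methods succeed. For $n=1$, Martínez [8] showed that there is at most one local nonglobal minimizer, and Fyodorov and Tublin [9] computed the mean number of stationary points for Gaussian data. We know of no earlier sharp criterion for spurious minimizers of (1) when $n>1$.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A^TA$. We prove that every local minimizer satisfies
$$\operatorname{rank}(X-Q)\le\log_2(\lambda_{n+1}/\lambda_1),$$
and that some $Q$ produces a spurious minimizer if and only if $\lambda_{n+1}>2\lambda_1$. Our main result concerns $C=I$ and a uniformly random $Q$. When the spectrum of $A^TA$ converges without outliers to a law satisfying an edge condition, we determine the critical ratio $n/m$. Below it, with probability tending to one, every stationary point other than $Q$ has a direction of negative curvature. Above it, with probability tending to one, a Householder reflection of $Q$ is a spurious minimizer.

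Section 2 contains the deterministic results, and Section 3 establishes the threshold. In Section 4 we apply the results to Gaussian data and to two examples of [1]. Section 5 gives final remarks.

**Notation.** We write $M=A^TA$, $N=CC^T$, $P=QNQ^T$ and $t_+=\max\{t,0\}$. The symbol $\succeq$ denotes the semidefinite order, and functions of symmetric matrices are defined spectrally.

## 2. Preliminaries and structure of spurious points

We first recall the usual necessary conditions for a local minimizer; see [5, Proposition 2.4].

**Definition 1.** A point $X\in\Omega$ is *stationary* if $M(X-Q)N=X\Lambda$ for a symmetric $\Lambda$. It is a *second-order point* if, in addition, $\operatorname{Tr}(Z^TMZN)\ge\operatorname{Tr}(Z^TZ\Lambda)$ whenever $X^TZ$ is antisymmetric.

Let $X\ne Q$ be stationary. Choose an invertible $L$ with $N=LL^T$ and $\Lambda=L\operatorname{diag}(K,0)L^T$, where $K=\operatorname{diag}(k_1,\dots,k_r)$ is nonsingular and $k_1\le\dots\le k_r$. Partition $XL=[X_1\ X_2]$ and $QL=[Q_1\ Q_2]$ accordingly, and put
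$$D=X_1-Q_1,\qquad \Sigma=D^TMD.$$
In these coordinates the second-order condition reads
$$
\operatorname{Tr}(Z^TMZ)\ge\operatorname{Tr}(Z_1^TZ_1K)
\quad\text{if } Z=[Z_1\ Z_2]\text{ and }[X_1\ X_2]^TZ\text{ is antisymmetric}.\tag{2}
$$

**Lemma 1.** *We have $r=\operatorname{rank}(X-Q)$, $\Sigma\succ0$, $X_2=Q_2$ and*
$$
MD=X_1K,\quad X_2^TD=0,\quad X_1^TD=K^{-1}\Sigma,\quad D^TD=K^{-1}\Sigma+\Sigma K^{-1}.\tag{3}
$$

**Proof.** Stationarity says that $M(X-Q)L=[X_1K\ \ 0]$. Hence $X_2=Q_2$, $D$ has full column rank, and the first and third identities hold. Since $XL$ and $QL$ have the same Gram matrix, $X_2^TD=0$ and $D^TD=X_1^TD+D^TX_1$. □

The next result shows that the nonzero multipliers of a second-order point grow geometrically. Its upper bound on $k_r$ follows from [5, Proposition 2.4].

**Theorem 1.** *If $X\neq Q$ is a second-order point of (1), then*
$$k_1\ge2\lambda_1,\qquad k_{j+1}>2k_j\quad(1\le j<r),\qquad k_r\le\lambda_{n+1}.$$
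*In particular, $\operatorname{rank}(X-Q)\le\log_2(\lambda_{n+1}/\lambda_1)$.*

**Proof.** By (3), the columns $d_j$ of $D$ satisfy $k_j=2d_j^TMd_j/\|d_j\|^2\ge2\lambda_1$. The span of the first $n+1$ eigenvectors of $M$ contains a unit vector $z$ with $X^Tz=0$. Taking $z$ as the $r$th column of $Z$ in (2), with the other columns zero, gives $k_r\le\lambda_{n+1}$.

Now define
$$\widetilde D=D\Sigma^{-1}K,\qquad\Theta=K\Sigma^{-1}K.$$
By (3),
$$
X_1^T\widetilde D=I,\quad X_2^T\widetilde D=0,\quad
\widetilde D^TM\widetilde D=\Theta,\quad
\widetilde D^T\widetilde D=K^{-1}\Theta+\Theta K^{-1}.\tag{4}
$$
For $i<j$ we may therefore take $Z_1=\widetilde D(e_ie_j^T-e_je_i^T)$ and $Z_2=0$ in (2). This gives
$$\Theta_{ii}(1-2k_j/k_i)+\Theta_{jj}(1-2k_i/k_j)\ge0.$$
The first term is negative, so $k_j>2k_i$. □

The base $2$ is optimal for every rank. Given $1\le r\le n$ and $b>2$, take $M$ diagonal with $\lambda_i=b^{\min\{i-1,r\}}$, $N=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$ and $Q=[e_1\cdots e_n]$. Reversing the signs of the first $r$ columns of $Q$ gives a stationary point with $k_j=2\lambda_j$ for $j\le r$. With $k_j=0$ for $j>r$, its second-order form is $\sum_{i,j}\varepsilon^j(\lambda_i-k_j)Z_{ij}^2$, subject to $Z_{jj}=0$ and $Z_{ij}^2=Z_{ji}^2$ for $i,j\le n$. Since $\lambda_i>k_j$ for $i>j$, this form is positive definite for small $\varepsilon$. Thus rank $r$ occurs at a strict local minimizer with $\lambda_{n+1}/\lambda_1=b^r$.

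Spurious minimizers can be detected by a scalar test. For a unit vector $w$ and $t>0$, let
$$
X_w=(I-2ww^T)Q,\qquad \varphi(w)=f(X_w)=4(w^TMw)(w^TPw),\qquad
h(t)=\frac{\lambda_{\min}(M+tP)}{\sqrt t}.
$$

**Theorem 2.** *If $w$ is a local minimizer of $\varphi$ on the unit sphere and $\varphi(w)>0$, then $X_w$ is a spurious minimizer of (1). Such a $w$ exists whenever $h(t_1)<h(t_2)$ for some $t_1<t_2$.*

**Proof.** The matrix $(Q-X_w)NQ^T=2ww^TP$ has the simple eigenvalue $2w^TPw>0$, with eigenvector $w$. For $X\in\Omega$ near $X_w$ there are thus $c>0$ and a unit vector $z$ near $w$ such that $(Q-X)NQ^Tz=cz$.

The vectors $Pz$ and $XNQ^Tz=Pz-cz$ have the same norm, so $c=2z^TPz$. Applying $A(Q-X)C$ to $C^TQ^Tz$ gives $f(X)\,z^TPz\ge c^2z^TMz$. Consequently
$$f(X)\ge\varphi(z)\ge\varphi(w)=f(X_w).$$

For the second statement, note that $h(t)\to\infty$ as $t\to0$, and choose $t_0<t_1$ with $h(t_0)>h(t_1)$. Minimize $w^T(M+tP)w/\sqrt t$ over unit vectors $w$ and $t\in[t_0,t_2]$. The optimal $t$ is interior, so $w^TPw>0$, $t=w^TMw/w^TPw$, and the minimum is $\sqrt{\varphi(w)}$. For unit $z$ near $w$, the ratio $z^TMz/z^TPz$ remains in $[t_0,t_2]$. Hence $\varphi(z)\ge\varphi(w)$. □

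**Corollary 1.** *Fix $A$ and $C$. Problem (1) has a spurious minimizer for some $Q\in\Omega$ if and only if $\lambda_{n+1}>2\lambda_1$.*

**Proof.** Suppose $\lambda_{n+1}\le2\lambda_1$ and $X$ is spurious. Theorem 1 and its proof force $r=1$, $k_1=2\lambda_1$ and $MD=\lambda_1D$. By (3), $Q_1=-X_1$ and $X=X_w$ with $w=D/\|D\|$ in the range of $Q$. Take a unit vector $z$ with $Q^Tz=0$ and $z^TMz\le2\lambda_1$. Then $\varphi(w\cos\theta+z\sin\theta)\le(1-\sin^4\theta)\varphi(w)$, contradicting local minimality.

Conversely, let $Q$ map the eigenvectors of $N$ to the first $n$ eigenvectors of $M$, both in increasing order of eigenvalues. With $\nu=\lambda_{\min}(N)$ we have $h(t)=\min\{\lambda_1+t\nu,\lambda_{n+1}\}/\sqrt t$. This increases for $\lambda_1<t\nu<\lambda_{n+1}-\lambda_1$, so Theorem 2 applies. □

For $m=2$ and $n=1$, this is the classical fact that an ellipse meets the interior of its evolute exactly when the ratio of its axes exceeds $\sqrt2$.

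## 3. Threshold analysis

We now consider a sequence of problems with $m\to\infty$, under the following assumptions.

**A1.** $C=I$, $Q$ is uniformly distributed on $\Omega$, and $n/m\to\alpha\in(0,1)$.

**A2.** The matrices $M$ are deterministic. Their empirical spectral distributions converge to a law $\mu$ with compact support in $(0,\infty)$, and their spectra eventually lie in every neighborhood of $\operatorname{supp}\mu$.

**A3.** With $\lambda_-=\min\operatorname{supp}\mu$, we have $\int(\lambda-\lambda_-)^{-2}d\mu(\lambda)=\infty$.

Assumption A3 holds if $\mu$ has an atom at $\lambda_-$, or a density that vanishes there no faster than linearly. For $\omega<\lambda_-$, put
$$
g_j=\int\frac{d\mu(\lambda)}{(\lambda-\omega)^j},\qquad
u=1-\omega g_1-\frac{2g_1^2}{g_2},\qquad
v=\int\frac{\lambda^2\,d\mu(\lambda)}{(\lambda-\omega)^2},
$$
and define
$$\alpha_c=1-\sup_{\omega<\lambda_-}\frac{u_+^2}{v}.\tag{5}$$

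**Theorem 3.** *Assume A1–A3.*

(i) *If $\alpha<\alpha_c$, then with probability tending to one $Q$ is the only second-order point of (1).*

(ii) *If $\alpha>\alpha_c$, then with probability tending to one (1) has a spurious minimizer of the form $(I-2ww^T)Q$.*

The difficulty lies in (i), where points other than reflections must also be excluded. Theorem 1 bounds the rank of $X-Q$, which lets us pass to a limit described by matrices of fixed order. The limit would be a stationary point of an explicit function, and we construct a descent direction for that function. Four lemmas are needed.

For a triple $\mathcal T=(T_1,T_2,T_3)$ of real symmetric $r\times r$ matrices, write
$$\mathcal L_m(\mathcal T)=M\otimes T_1+P\otimes T_2-I\otimes T_3.$$
We identify this with the map $Z\mapsto MZT_1+PZT_2-ZT_3$ on $\mathbb R^{m\times r}$. Congruences act on triples componentwise.

**Lemma 2.** *If $C=I$ and $X\ne Q$ is a second-order point, then $\mathcal L_m(I,\Theta,K)$ has at most $2r^2$ negative eigenvalues. Moreover, $D^TPD=K^{-1}\Sigma^2K^{-1}$.*

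**Proof.** Here $L$ is orthogonal, so $P=Q_1Q_1^T+X_2X_2^T$. Let $Z_1$ satisfy the $2r^2$ conditions $X_1^TZ_1=Q_1^TZ_1=0$, and put $Z_2=-\widetilde DZ_1^TX_2$. By (4), $[Z_1\ Z_2]$ is admissible in (2), and $\operatorname{Tr}(Z_2^TMZ_2)=\operatorname{Tr}(Z_1^TPZ_1\Theta)$. Thus $\langle Z_1,\mathcal L_m(I,\Theta,K)Z_1\rangle\ge0$. The last assertion follows from $Q_1^TD=X_1^TD-D^TD=-\Sigma K^{-1}$. □

### 3.1. The limiting problem

The function $g_1$ increases from $0$ to some $s_*\in(0,\infty]$. Let $\omega(s)$ be its inverse, extended by $\omega(s)=\lambda_-$ for $s\ge s_*$. By A3 this function is $C^1$. Define
$$\xi(s)=1+s\omega(s),\qquad \rho(s)=s^2\omega'(s).$$
For $s<s_*$ we have $\rho=g_1^2/g_2$, and $\rho=0$ otherwise. Since $g_2^2\le g_1g_3$, $\rho$ is nonincreasing. For $s<s_*$, the derivative $\xi'=\omega+g_1/g_2$ is a weighted mean of $\lambda$. Hence $\xi'\ge\lambda_-$ everywhere, and $\xi$ maps $(0,\infty)$ onto itself. We regard $u$ and $v$ as functions of $s$, and extend $u$ to all $s>0$ by
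$$u=\xi-2s\xi'=2-\xi-2\rho.$$

Put $\beta=1-\alpha$ and, for $y>0$,
$$
\eta(y)=\beta+\frac{\alpha}{1+y},\qquad
\sigma(y)=y\eta(y)=\frac{\eta(1-\eta)}{\eta-\beta},\qquad
H(s,y)=\frac{(\xi(s)-\eta(y))^2}{s\,\sigma(y)}.
$$
The function $\sigma$ is an increasing bijection of $(0,\infty)$. Differentiation gives
$$
\partial_sH=\frac{(\xi-\eta)(\eta-u)}{s^2\sigma},\qquad
\partial_yH=\frac{\eta'\,(\xi-\eta)\,J(\xi,\eta)}{\eta^2(1-\eta)^2},\tag{6}
$$
where
$$
\begin{aligned}
J(\xi,\eta)&=(\xi-\eta)\big((\eta-\beta)^2+\alpha\beta\big)-2\eta(1-\eta)(\eta-\beta)\\
&=\beta(\xi+\eta-2\xi\eta)-\eta^2(2-\xi-\eta).
\end{aligned}\tag{7}
$$
For $s<s_*$, substituting $v=1+2\omega g_1+\omega^2g_2$ shows that $\xi+u-2\xi u=2\rho v$. Therefore
$$
J(\xi,u)=\begin{cases}2\rho(\beta v-u^2),&s<s_*,\\ 2\beta(\xi-1)^2>0,&s\ge s_*.\end{cases}\tag{8}
$$

Replacing $Q$ by $QO$, with $O$ orthogonal, merely changes variables in (1) when $C=I$. We may thus realize $P$ as the projector onto the top $n$ eigenvectors of a normalized GOE matrix $W$. Let $\mathbf m$ and $\mathbf w$ be free self-adjoint operators in a tracial von Neumann algebra, with law $\mu$ and the semicircle law, respectively. Let $\mathbf p$ be the upper spectral projection of $\mathbf w$ of trace $\alpha$, and put
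$$\mathcal L(\mathcal T)=\mathbf m\otimes T_1+\mathbf p\otimes T_2-1\otimes T_3.$$
Denote by $E$, $E_1$ and $E_2$ the conditional expectations onto constant matrices, matrix-valued functions of $\mathbf m$, and matrix-valued functions of $\mathbf p$. We use two known facts.

**F1** (Strong asymptotic freeness [10, Section 4.2]; see [11] for matrix coefficients). Almost surely, for every self-adjoint polynomial in $(M,W)$ with fixed matrix coefficients, the empirical spectral distribution and the extreme eigenvalues converge to those of the same polynomial in $(\mathbf m,\mathbf w)$.

By uniform approximation, continuous functions of $W$ are allowed in F1. Since $P$ differs from such a function by a matrix of arbitrarily small relative rank, the spectral distribution of $\mathcal L_m(\mathcal T)$ also converges to that of $\mathcal L(\mathcal T)$. We work on this event of probability one.

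**F2** (Subordination [12,13]). Let $\mathbf x_1=\mathbf m\otimes T_1$, $\mathbf x_2=\mathbf p\otimes T_2$ and $R=(\mathbf x_1+\mathbf x_2-Z)^{-1}$, where $Z$ is a matrix with positive definite imaginary part. There are matrices $\Gamma_1,\Gamma_2$ such that $E_iR=(\mathbf x_i-\Gamma_i)^{-1}$ and $\Gamma_1+\Gamma_2=Z-(ER)^{-1}$.

For $S,Y\succ0$, define
$$\mathcal T(S,Y)=\big(S,\ \sigma(Y),\ \xi(S)-\eta(Y)\big).$$
The following description of positivity is in the spirit of Lehner's variational formulas [14].

**Lemma 3.** (a) *For all $S,Y\succ0$, $\liminf_m\lambda_{\min}\mathcal L_m(\mathcal T(S,Y))\ge0$.*

(b) *Suppose $T_1,T_2\succ0$ and $\mathcal L(\mathcal T)$ is positive and invertible. Let $G=E[\mathcal L(\mathcal T)^{-1}]$. Then $G^{1/2}\mathcal TG^{1/2}=\mathcal T(S,Y)$ for some $S,Y\succ0$.*

**Proof.** (a) Fix $\varepsilon>0$ and set
$$\mathbf a_1=\mathbf m\otimes S-\xi(S)+(1+\varepsilon)I,\qquad
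\mathbf a_2=\psi(\mathbf w)\otimes\sigma(Y)+\eta(Y)+\varepsilon I.$$
Here $0\le\psi\le1$ is a continuous approximation of the indicator defining $\mathbf p$, with its transition slightly to the right of the jump. Thus $\psi(W)\preceq P$ for large $m$.

Both operators are positive and invertible. Diagonalizing $S$ shows that $E\mathbf a_1^{-1}\preceq I$. Since $\beta/\eta+\alpha/(\sigma+\eta)=1$, we also have $E\mathbf a_2^{-1}\preceq I$ if the approximation is close enough.

On the free product Hilbert space, let $\Pi_i$ project onto the span of the vacuum and the words whose first letter is not from the $i$th algebra. Then $\Pi_1+\Pi_2\succeq I$ and $\Pi_i\mathbf a_i^{-1}\Pi_i=\Pi_i\otimes E\mathbf a_i^{-1}$. Hence $\|\mathbf a_i^{-1/2}\Pi_i\|\le1$, which means $\mathbf a_i\succeq\Pi_i$. It follows that $\mathbf a_1+\mathbf a_2\succeq I$. By F1, the lower limit in (a) is at least $-2\varepsilon$.

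(b) The matrix $G$ is real and positive definite, so after a congruence we may assume $G=I$. Apply F2 with $Z=T_3+i\varepsilon I$ and let $\varepsilon\downarrow0$. The operators $E_iR$ converge in norm to positive invertible operators. We obtain Hermitian $\Gamma_i$ such that $\mathbf x_i-\Gamma_i$ is positive and invertible, and
$$E[(\mathbf x_i-\Gamma_i)^{-1}]=I,\qquad T_3=I+\Gamma_1+\Gamma_2.$$

Put $\widehat\Gamma_i=T_i^{-1/2}\Gamma_iT_i^{-1/2}$. For $i=1$ we get $\widehat\Gamma_1\prec\lambda_-I$ and $g_1(\widehat\Gamma_1)=T_1$. Thus $\Gamma_1=\xi(T_1)-I$. For $i=2$ we get $Y=-\widehat\Gamma_2^{-1}\succ0$ and $\sigma(Y)=T_2$. Thus $\Gamma_2=-\eta(Y)$, and we take $S=T_1$. □

### 3.2. A descent direction

Put $c=1/\beta$, $b=1+c$ and
$$\pi(y)=y(y+1)(y+c)=y^3+by^2+cy,\qquad V(y)=y-\frac{2\pi(y)}{\pi'(y)}.$$
For $y>0$ we have $-1<V(y)<y$ and $V'=q/\pi'^2$, where
$$q=2\pi\pi''-\pi'^2=3y^4+4by^3+6cy^2-c^2.$$
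Let $y_*$ be the unique positive zero of $q$. The function $V$ decreases from $0$ to $x_*=V(y_*)<0$ and then increases to infinity. Denote the inverse of the increasing branch by $\zeta:[x_*,\infty)\to[y_*,\infty)$. Then $\zeta(x)>x$.

**Lemma 4.** *There is a positive function $a$ on $(x_*,\infty)$ such that, for $x>x_*$, $y>0$ and $x\ne y$,*
$$\frac{a(y)-a(x)}{y-x}+\frac{a(x)}{\zeta(x)-x}-\frac{a(y)}{y-V(y)}\le0.\tag{9}$$

**Proof.** Near infinity, $\zeta$ is analytic and $\zeta(x)=3x+O(1)$. Also, its iterates $\zeta^j(x)$ tend to infinity for every $x>x_*$. By Koenigs' linearization theorem for an attracting fixed point [15, Section 8], $3^{-j}\zeta^j$ converges locally uniformly on $(x_*,\infty)$, with all derivatives, to a function $\kappa$ satisfying $\kappa>0$, $\kappa'>0$ and $\kappa\circ\zeta=3\kappa$. Define
$$a=\frac{\kappa}{\kappa'}=\lim_j a_j,\qquad a_j=\frac{\zeta^j-x_*}{(\zeta^j)'}.$$

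We first show that $a'''\ge0$. Let $\mathcal S=V'''/V'-\frac32(V''/V')^2$ be the Schwarzian derivative of $V$. Using $q'=12\pi$, we find
$$
-\mathcal S=\frac{24(9\pi^2-\pi'q)}{q^2}
=\frac{24\big((b^2-3c)y^4+2bcy^3+6c^2y^2+2bc^2y+c^3\big)}{q^2}.
$$
The numerator has positive coefficients, so its quotient by $y^4$ decreases. Moreover, $(q/y^3)'=3(1-c/y^2)^2\ge0$. Thus $-y^2\mathcal S$ is positive and decreasing for $y>y_*$, and so $\mathcal S'\ge-2\mathcal S/y$ there.

Differentiating $a_{j+1}(V(y))=V'(y)a_j(y)$ three times gives, for $y>y_*$,
$$
V'^2\,a_{j+1}'''(V)=a_j'''+2\mathcal Sa_j'+\mathcal S'a_j
\ge a_j'''-2\mathcal S\,(a_j/y-a_j').
$$
Suppose $a_j'''\ge0$, as is true for $j=0$. Since $a_j=O(x)$, it must be concave, and hence $ya_j'(y)\le a_j(y)-a_j(0)\le a_j(y)$. Therefore $a_{j+1}'''\ge0$. By induction, $a'''\ge0$.

Now let $\chi:(\tau_*,\infty)\to(x_*,\infty)$ be the inverse of $\log\kappa$. Then $\chi'=a\circ\chi$ and $\zeta(\chi(\tau))=\chi(\tau+\log3)$. Write $x=\chi(\phi)$ and $y=\chi(\tau)$, and consider
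$$\Psi(\phi,\tau)=\log\frac{\chi(\tau)-\chi(\phi)}{\tau-\phi},$$
which extends smoothly to $\phi=\tau$. Its mixed derivative satisfies
$$
(\partial_\phi+\partial_\tau)\Psi_{12}
=\frac{a(x)a(y)}{(y-x)^2}\Big(a'(x)+a'(y)-2\frac{a(y)-a(x)}{y-x}\Big)\ge0,
$$
because $a'$ is convex. For $0<\ell<\tau-\tau_*$ it follows that
$$
\begin{aligned}
&\frac{a(y)-a(x)}{y-x}+\frac{a(x)}{\chi(\phi+\ell)-x}-\frac{a(y)}{y-\chi(\tau-\ell)}\\
&\quad=\Psi_1(\phi,\tau)-\Psi_1(\phi,\phi+\ell)+\Psi_2(\phi,\tau)-\Psi_2(\tau-\ell,\tau)\\
&\quad=\int_\ell^{\tau-\phi}\big[\Psi_{12}(\phi,\phi+\delta)-\Psi_{12}(\tau-\delta,\tau)\big]\,d\delta\le0.
\end{aligned}
$$
Indeed, the second point in the integrand is the first shifted diagonally by $\tau-\phi-\delta$, which has the same sign as $\tau-\phi-\ell$.

Finally, let $\ell$ increase to $\min\{\log3,\tau-\tau_*\}$. Then $\chi(\phi+\ell)\le\zeta(x)$, while $\chi(\tau-\ell)$ tends either to $V(y)$ or to $x_*\le V(y)$. This proves (9). □

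**Lemma 5.** *Let $\alpha<\alpha_c$ and $w_{ij}\ge0$. The function*
$$\mathcal F(s_1,\dots,s_r,y_1,\dots,y_r)=\sum_{i,j}w_{ij}H(s_i,y_j)$$
*has no stationary point at which $\mathcal F>0$ and $\xi(s_i)>\beta$ for all $i$.*

**Proof.** Change variables by $\xi(s)=\beta+\alpha/(1+x)$, so that $x\in(-1,\infty)$ decreases with $s$. Then
$$
H=\frac{(y-x)^2}{\Phi(x)\pi(y)},\qquad
\tfrac12\partial_y\log H=\frac1{y-x}-\frac1{y-V(y)},\tag{10}
$$
where $\Phi=\beta s(1+x)^2/\alpha^2$.

On the curve $y=\zeta(x)$, $x\ge x_*$, we have $\xi>\eta$ and $\partial_yH=0$, so $J(\xi,\eta)=0$. Since $\alpha<\alpha_c$, (8) gives $J(\xi,u)>0$ whenever $u>0$. Hence $\eta\ne u$ on this curve. As $x\to\infty$ we have $\xi\to\beta$, and so eventually $u<\beta<\eta$. By continuity, $\eta>u$ on the whole curve. By (6),
$$
\partial_xH<0\ \text{ at }y=\zeta(x),\qquad\text{that is,}\qquad
-\frac{\Phi'(x)}{2\Phi(x)}<\frac1{\zeta(x)-x}.\tag{11}
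$$

Extend $a$ by zero to $(-1,x_*]$, and put $\dot H=a(x)\partial_xH+a(y)\partial_yH$. If $x=y$, then $H$ and its gradient vanish. If $x\ne y$ and $x>x_*$, then (9) and (11) yield
$$
\frac{\dot H}{2H}=\frac{a(y)-a(x)}{y-x}-\frac{a(x)\Phi'(x)}{2\Phi(x)}-\frac{a(y)}{y-V(y)}<0.
$$
If $x\le x_*$, then $x\le V(y)<y$. In this case (10) gives $\dot H\le0$, with equality only at $(x_*,y_*)$.

At a stationary point, $\sum w_{ij}\dot H(x_i,y_j)=0$. Every nonzero term of $\mathcal F$ must therefore have $(x_i,y_j)=(x_*,y_*)$. At least one such term exists, and for its index $i$, (11) gives $\partial\mathcal F/\partial x_i<0$. This is a contradiction. □

### 3.3. Proof of Theorem 3

(i) Suppose that second-order points $X\ne Q$ exist for infinitely many $m$. By Theorem 1 and A2, $r$ is bounded and $2\lambda_1I\preceq K\preceq\lambda_mI$. Also $\Sigma=KX_1^TM^{-1}X_1K$, where $X_1$ has orthonormal columns. Along a subsequence, $r$ is therefore constant and $K,\Sigma,\Theta$ converge to positive definite matrices, which we denote by the same letters. In particular, $K\succeq2\lambda_-I$.

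Put $\mathcal T_0=(I,\Theta,K)$. By Lemma 2 and the convergence of spectral distributions, $\mathcal L(\mathcal T_0)\succeq0$. Apply Lemma 3(b) to $(I,\Theta,K-\varepsilon I)$. The resulting matrices satisfy $S_\varepsilon=G_\varepsilon$ and
$$
(2\lambda_--\varepsilon)G_\varepsilon\preceq\xi(G_\varepsilon)-\eta(Y_\varepsilon)\preceq I+\lambda_-G_\varepsilon.
$$
Thus $G_\varepsilon$, which increases as $\varepsilon\downarrow0$, has a finite limit $G\succ0$. The matrices $Y_\varepsilon=\sigma^{-1}(G_\varepsilon^{1/2}\Theta G_\varepsilon^{1/2})$ also converge to some $Y\succ0$. With $S=G$, we obtain
$$G^{1/2}\mathcal T_0G^{1/2}=\mathcal T(S,Y).\tag{12}$$
The third component shows that $\xi(S)\succ\eta(Y)\succ\beta I$.

By (3) and Lemma 2, $\langle D,\mathcal L_m(\mathcal T)D\rangle$ converges to the linear functional
$$
\Delta(\mathcal T)=\operatorname{Tr}(\Sigma T_1)+\operatorname{Tr}(K^{-1}\Sigma^2K^{-1}T_2)-2\operatorname{Tr}(K^{-1}\Sigma T_3).
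$$
Direct substitution gives $\Delta(\mathcal T_0)=0$. Lemma 3(a), tested on the bounded matrices $DG^{-1/2}$, gives
$$\Delta\big(G^{-1/2}\mathcal T(S',Y')G^{-1/2}\big)\ge0\qquad\text{for all }S',Y'\succ0.\tag{13}$$
By (12), the left side attains its minimum at $(S,Y)$.

Consider now
$$F(\mathcal T)=\operatorname{Tr}(T_1^{-1}T_3T_2^{-1}T_3).$$
This function is invariant under congruence, and $F(\mathcal T_0)=\operatorname{Tr}\Sigma>0$. Since $\Theta^{-1}=K^{-1}\Sigma K^{-1}$, its differential at $\mathcal T_0$ is $-\Delta$. Hence (13) implies that $F(\mathcal T(S,Y))$ is stationary under variations of the eigenvalues $s_i$ of $S$ and $y_j$ of $Y$, with the eigenvectors fixed.

If $o_{ij}$ is the inner product of the corresponding unit eigenvectors, then
$$F(\mathcal T(S,Y))=\sum_{i,j}o_{ij}^2\,H(s_i,y_j).$$
This contradicts Lemma 5.

(ii) For $t>0$, put $l_t(s)=(\xi(s)-\eta(y))/s$, where $\sigma(y)=ts$. We claim that
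$$\lambda_{\min}(M+tP)\longrightarrow\sup_{s>0}l_t(s).\tag{14}$$
The lower bound is Lemma 3(a) with $r=1$. By Lemma 3(b), every number below the spectrum of $\mathbf m+t\mathbf p$ is a value of $l_t$. Convergence of spectral distributions then gives the upper bound.

Moreover,
$$s^2l_t'(s)=\rho(s)-1+\Big(1+\frac{\alpha\beta y^2}{(1+\beta y)^2}\Big)^{-1}$$
decreases with $s$. Every stationary point of $l_t$ is therefore a global maximizer.

Since $\alpha>\alpha_c$, (8) provides $s_0<s_*$ with $u>0$ and $J(\xi,u)<0$. We have $u<\xi$ and $u=1-s_0\xi'-\rho<1$, so the first expression in (7) forces $u>\beta$. Thus $u=\eta(y_0)$ for some $y_0>0$.

At $s=s_0$, consider
$$s\,\partial_sH+(\sigma/\sigma')\,\partial_yH,$$
which is the derivative of $H$ with respect to $\log s$ when $\sigma(y)/s$ is held fixed. By (6) and (7), it is positive at $y_0$ and negative for large $y$. It therefore vanishes at some $y_1>y_0$. There $\eta<u$, so $\partial_sH<0$ and $\partial_yH>0$.

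Choose $y_2>y_1$ with $H(s_0,y_2)>H(s_0,y_1)$, and put $t_i=\sigma(y_i)/s_0$. Since $H=l_t^2/t$ when $\sigma(y)=ts$, the point $s_0$ is stationary for $l_{t_1}$. Both $l_{t_i}(s_0)$ are positive, so (14) gives
$$\lim_m h(t_1)=\sqrt{H(s_0,y_1)}<\sqrt{H(s_0,y_2)}\le\lim_m h(t_2).$$
As $t_1<t_2$, Theorem 2 completes the proof. □

## 4. Application: random test problems

If $A$ is random, independent of $Q$, and satisfies A2 almost surely, Theorem 3 can be applied conditionally on $A$.

### 4.1. Gaussian data

**Corollary 2.** *Assume A1. Let $A\in\mathbb R^{p\times m}$ have independent standard Gaussian entries, independent of $Q$, with $p/m\to\gamma\in(1,\infty)$. Then the conclusions of Theorem 3 hold with*
$$\alpha_c=1-\frac{(4-\gamma)_+^3}{27\gamma^2}.$$

**Proof.** Rescale $A$ by $m^{-1/2}$. The Marchenko–Pastur and Bai–Yin theorems [16] give A2 almost surely. The limiting density vanishes like a square root at $\lambda_-=(\sqrt\gamma-1)^2$, so A3 holds.

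For this law, $\omega(s)=\gamma/(1+s)-1/s$ for $s<1/(\sqrt\gamma-1)$. Thus $\xi=\gamma s/(1+s)$ ranges over $(0,\sqrt\gamma)$, $\rho=1-\xi^2/\gamma$ and $u=\xi(2\xi-\gamma)/\gamma$. Using $2\rho v=\xi+u-2\xi u$, we get
$$\frac{u_+^2}{v}=\frac{(2\xi-\gamma)_+^2(\gamma-\xi^2)}{\gamma^2(1+\gamma-2\xi)}.$$
This vanishes identically when $\gamma\ge4$. For $\gamma<4$, its derivative on $(\gamma/2,\sqrt\gamma)$ has the sign of $(3\xi-\gamma-2)(2\xi^2-\gamma\xi-\gamma)$, whose second factor is negative. The maximum is attained at $\xi=(\gamma+2)/3$ and equals $(4-\gamma)^3/(27\gamma^2)$. □

For example, when $p=2m$ the transition occurs at $n/m=25/27$. When $\gamma\ge4$, spurious minimizers are absent with probability tending to one for every $\alpha\in(0,1)$.

### 4.2. Two examples of Francisco and Viloche Bazán

In Example 1 of [1], the singular values of $A$ lie in $[10,12]$, so $\lambda_{n+1}/\lambda_1\le1.44$. By Theorem 1, $Q$ is the only second-order point, for every $Q$, every $n<m$ and every $C$ of full row rank. This example contains no spurious minimizer for a method to avoid.

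In Example 3 of [1], the singular values are $1+99(i-1)/(m-1)+2r_i$, with independent $r_i$ uniform on $[0,1]$. Since $\operatorname{cond}(A)\le102$, every local minimizer satisfies $\operatorname{rank}(X-Q)\le13$, whatever the dimensions.

The limiting singular value density in this example is trapezoidal on $[1,102]$, so A2 holds almost surely and A3 holds. At $\omega=0$ we have $v=1$ and $u=1-2\rho$, where integration gives
$$\rho=\frac{\log^2(50/17)}{33\,(1-3^{-2}-100^{-2}+102^{-2})}<0.04.$$
Hence $\alpha_c\le4\rho(1-\rho)<0.154$. The ratios $n/m=0.2$, $0.4$ and $0.88$, used in [1] with $m=50$, all exceed this bound. For $C=I$, large instances of these shapes therefore have spurious minimizers with probability tending to one. This asymptotic statement does not decide the particular instances run in [1].

## 5. Conclusions

For consistent weighted Procrustes problems with full-rank data, we proved a sharp logarithmic bound on the rank of the error at a local minimizer. We also identified the matrices $A$ for which no prescribed solution produces a spurious minimizer. Under A1–A3, we determined the ratio $n/m$ at which spurious minimizers appear, and showed that Householder reflections of the solution already account for the transition. These results allow test problems to be generated with or without spurious minimizers. They concern the objective function and do not assert that a particular algorithm avoids saddle points. The case $\alpha=\alpha_c$ and the threshold for general weights $C$ are not settled here.

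## References

[1] J.B. Francisco, F.S. Viloche Bazán, Nonmonotone algorithm for minimization on closed sets with applications to minimization on Stiefel manifolds, Journal of Computational and Applied Mathematics 236 (2012) 2717–2727.

[2] Z. Zhang, K. Du, Successive projection method for solving the unbalanced Procrustes problem, Science in China Series A: Mathematics 49 (2006) 971–986.

[3] L. Eldén, H. Park, A Procrustes problem on the Stiefel manifold, Numerische Mathematik 82 (1999) 599–619.

[4] Z. Zhang, Y. Qiu, K. Du, Conditions for optimal solutions of unbalanced Procrustes problem on Stiefel manifold, Journal of Computational Mathematics 25 (2007) 661–671.

[5] P. Chen, C.-K. Cheng, C. Holtz, Sequential subspace methods on Stiefel manifold optimization, arXiv:2404.13301.

[6] V. Chandrasekaran, T. Duff, J.I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112.

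[7] K. Shu, The unbalanced Procrustes problem is NP-hard, arXiv:2612.01913.

[8] J.M. Martínez, Local minimizers of quadratic functions on Euclidean balls and spheres, SIAM Journal on Optimization 4 (1994) 159–176.

[9] Y.V. Fyodorov, R. Tublin, Optimization landscape in the simplest constrained random least-square problem, arXiv:2112.13446.

[10] Z. Fan, Y. Sun, Z. Wang, Principal components in linear mixed models with general bulk, Annals of Statistics 49 (2021) 1489–1513; arXiv:1903.09592.

[11] C. Male, The norm of polynomials in large random and deterministic matrices, Probability Theory and Related Fields 154 (2012) 477–532.

[12] D. Voiculescu, The coalgebra of the free difference quotient and free probability, International Mathematics Research Notices (2000) 79–106.

[13] S.T. Belinschi, T. Mai, R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, Journal für die reine und angewandte Mathematik 732 (2017) 21–53.

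[14] F. Lehner, Computing norms of free operators with matrix coefficients, American Journal of Mathematics 121 (1999) 453–486.

[15] J. Milnor, Dynamics in One Complex Variable, third ed., Princeton University Press, Princeton, 2006.

[16] Z. Bai, J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, second ed., Springer, New York, 2010.
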